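\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{A Short Proof of the Weight Condition\\ in Direct Localization for Massive MIMO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source can be located in multipath by a convex program that splits the signals at $L$ base stations into line-of-sight (LOS) and non-LOS parts. Garcia, Wymeersch, Larsson, Haimovich and Coulon proved, under three assumptions, that the program recovers the source whenever the weight $w$ of the LOS part satisfies $\sqrt{L-1}<w<\sqrt{L}$. They treat the two bounds separately, building a competing solution for each and evaluating its cost. We derive both bounds from one observation: at a minimum of the sum of the two penalties, the steeper penalty cannot be differentiable. The resulting proof has the same hypotheses and conclusion, is self-contained, and needs neither of the two constructions.
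\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{arge} antenna arrays can resolve the angles of arrival (AOAs) of individual propagation paths. To locate a source, one must still decide which arrivals are line-of-sight (LOS) and which are not (NLOS). The DiSouL technique of Garcia \emph{et al.}\ \cite{garcia2017} leaves this decision to a convex program, in which a weight $w$ sets the price of LOS paths relative to NLOS paths. The main theorem of \cite{garcia2017} says how to choose $w$. With $L$ base stations, if the AOAs are recovered and the geometry is unambiguous, then every $w$ strictly between $\sqrt{L-1}$ and $\sqrt{L}$ yields the correct location.

The proof in \cite{garcia2017} consists of two arguments by contradiction. The first reassigns all gains of a false location to NLOS paths and bounds the new cost. The second builds a LOS component from the phases and the smallest modulus of $L$ NLOS gains, and computes the saving. The same two-lemma scheme appears earlier for localization from times of arrival \cite{garcia2015}. Later work has considered gridless formulations \cite{liu2019} and faster solvers \cite{fan2023}, but we know of no other proof of the theorem.

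Related penalties occur in statistics. Row-sparse plus sparse decompositions are analyzed in \cite{jalali2011}, with the $\ell_\infty$-norm on the rows. The latent group Lasso \cite{obozinski2011} uses Euclidean norms. That work describes optimal decompositions by duality, and notes that singletons dominate when groups of size $k$ have weight $\sqrt{k}$.

In this paper, we obtain both bounds on $w$ by comparing two slopes. From \cite{garcia2017} we keep the observation that gain can be moved between a LOS and an NLOS path having the same AOA. At a location that agrees with $k$ arrivals, the LOS penalty has slope $w$ under such moves and the NLOS penalty has slope $\sqrt{k}$, wherever they are differentiable. At an optimum, the steeper of the two must therefore be at a kink, and the theorem follows. The calculus fact behind this step (Lemma~\ref{lem:slope}) is standard, and comparison with a Lipschitz constant is a familiar device in nonsmooth optimization and exact penalization \cite{clarke1983}. Our contribution is to notice that this one fact replaces both lemmas of \cite{garcia2017}, with no amount of gain to choose and no competing cost to evaluate.

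Notation: $\|\cdot\|_1$ and $\|\cdot\|_2$ are the usual vector norms, and $\|\mathbf{X}\|_{2,1}$ is the sum of the $\ell_2$-norms of the rows of $\mathbf{X}$. Gradients and Lipschitz constants refer to the Euclidean structure of $\mathbb{C}^k=\mathbb{R}^{2k}$. In particular, the gradient of $|z|$ at $z\neq0$ is $z/|z|$.

\section{System Model}

We work in the setting of \cite{garcia2017}. A source at an unknown point $\mathbf{p}$ of the plane is observed by $L$ base stations. Station $l$ has array response $\mathbf{a}_l(\theta)$ and sees a location $\bm{\pi}$ at the bearing $\theta_l(\bm{\pi})$. It records the snapshot
\begin{equation}
\bar{\mathbf{z}}_l=\bar{\alpha}_l\,\mathbf{a}_l(\theta_l(\mathbf{p}))
+\sum_{m=1}^{P_l}\bar{\alpha}_l^m\,\mathbf{a}_l(\theta_l^m)+\bar{\mathbf{n}}_l,
\end{equation}
made up of a LOS path, $P_l$ NLOS paths and noise. Its true AOAs form the set
\begin{equation}
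\Theta_l=\{\theta_l(\mathbf{p}),\theta_l^1,\ldots,\theta_l^{P_l}\}.
\end{equation}

\section{Localization Method}

Take a grid of distinct locations $\mathcal{L}=\{\bm{\pi}_1,\ldots,\bm{\pi}_Q\}$ and, for each station, a grid of distinct angles $\mathcal{A}_l=\{\vartheta_{1l},\ldots,\vartheta_{M_ll}\}$. The unknowns are the LOS gains $\mathbf{X}=(x_{ql})\in\mathbb{C}^{Q\times L}$ and the NLOS gains $\mathbf{y}_l=(y_{ml})_m\in\mathbb{C}^{M_l}$. Given $w>0$ and $\epsilon\geq0$, DiSouL solves
\begin{subequations}\label{eq:program}
\begin{align}
\min_{\mathbf{X},\{\mathbf{y}_l\}}\quad & w\|\mathbf{X}\|_{2,1}+\sum_{l=1}^L\|\mathbf{y}_l\|_1\\
\text{s.t.}\quad & \sum_{l=1}^L\|\bar{\mathbf{z}}_l-\hat{\mathbf{z}}_l\|_2^2\leq\epsilon,
\end{align}
\end{subequations}
where
\begin{equation}\label{eq:reconstruction}
\hat{\mathbf{z}}_l=\sum_{q=1}^Q x_{ql}\,\mathbf{a}_l(\theta_l(\bm{\pi}_q))
+\sum_{m=1}^{M_l}y_{ml}\,\mathbf{a}_l(\vartheta_{ml}).
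\end{equation}
A solution outputs the locations whose rows in $\mathbf{X}$ are nonzero. It \emph{recovers the source} if it outputs $\mathbf{p}$ and nothing else.

\section{Parameter Selection}

\subsection{Setting the Parameter $w$}

The admissible weights depend on how many arrivals a location can account for.

\begin{definition}[consistency]
Let $\mathcal{K}(\bm{\pi})=\{l:\theta_l(\bm{\pi})\in\Theta_l\}$. We call $\bm{\pi}$ consistent with $k$ paths if $|\mathcal{K}(\bm{\pi})|=k$.
\end{definition}

Thus $\mathbf{p}$ is consistent with $L$ paths. Fix any solution of \eqref{eq:program}. The three assumptions of \cite{garcia2017} are the following.
\begin{itemize}
\item[A1)] Only $\mathbf{p}$ is consistent with $L$ paths.
\item[A2)] $\mathbf{p}\in\mathcal{L}$, and $\Theta_l\subseteq\mathcal{A}_l$ for every $l$.
\item[A3)] The solution uses exactly the true AOAs: for every $l$,
\[
\{\theta_l(\bm{\pi}_q):x_{ql}\neq0\}\cup\{\vartheta_{ml}:y_{ml}\neq0\}=\Theta_l.
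\]
\end{itemize}

Our only tool says that, at a minimum of a sum, one term cannot fall faster than the other can rise.

\begin{lemma}\label{lem:slope}
Let $f,g:\mathbb{R}^n\to\mathbb{R}$, and suppose that $f+g$ has a minimum at $\mathbf{0}$. If $f$ is differentiable at $\mathbf{0}$ and $g$ is $c$-Lipschitz, then $\|\nabla f(\mathbf{0})\|_2\leq c$.
\end{lemma}
\begin{proof}
The two-line verification is in the Appendix.
\end{proof}

\begin{theorem}[{\cite[Theorem 1]{garcia2017}}]\label{thm:weight}
Under A1), A2) and A3), the solution recovers the source whenever
\begin{equation}\label{eq:interval}
\sqrt{L-1}<w<\sqrt{L}.
\end{equation}
\end{theorem}

\begin{proof}
Fix a grid location $\bm{\pi}_q$, and put $\mathcal{K}=\mathcal{K}(\bm{\pi}_q)$ and $k=|\mathcal{K}|$. By A3), row $q$ of $\mathbf{X}$ vanishes outside $\mathcal{K}$. For $l\in\mathcal{K}$, let $\xi_l=x_{ql}$, and let $\eta_l$ be the NLOS gain of station $l$ at the angle $\theta_l(\bm{\pi}_q)$, which is on the grid by A2). The vectors $\bm{\xi},\bm{\eta}\in\mathbb{C}^k$ enter \eqref{eq:reconstruction} only through their sum. Hence $\mathbf{v}=\mathbf{0}$ minimizes
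\begin{equation}\label{eq:local}
w\|\bm{\xi}+\mathbf{v}\|_2+\|\bm{\eta}-\mathbf{v}\|_1,\qquad \mathbf{v}\in\mathbb{C}^k.
\end{equation}

The first term is $w$-Lipschitz. If $\bm{\xi}\neq\mathbf{0}$, its gradient at $\mathbf{0}$ is $w\bm{\xi}/\|\bm{\xi}\|_2$, of length $w$. The second term is $\sqrt{k}$-Lipschitz, since $\|\cdot\|_1\leq\sqrt{k}\,\|\cdot\|_2$. If no $\eta_l$ is zero, its gradient at $\mathbf{0}$ is $(-\eta_l/|\eta_l|)_l$, of length $\sqrt{k}$. By Lemma~\ref{lem:slope}, the term with the larger constant cannot have such a gradient, that is,
\begin{equation}\label{eq:dichotomy}
\begin{aligned}
w>\sqrt{k}\quad&\Longrightarrow\quad \bm{\xi}=\mathbf{0},\\
w<\sqrt{k}\quad&\Longrightarrow\quad \eta_l=0\ \text{ for some } l\in\mathcal{K}.
\end{aligned}
\end{equation}

For $\bm{\pi}_q\neq\mathbf{p}$, A1) gives $k\leq L-1<w^2$, so row $q$ is zero. For $\bm{\pi}_q=\mathbf{p}$, which is on the grid by A2), we have $k=L>w^2$, so some true AOA $\theta_l(\mathbf{p})$ has zero NLOS gain. By A3), a nonzero entry of $\mathbf{X}$ accounts for this AOA, and that entry can only lie in the row of $\mathbf{p}$.
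\end{proof}

\subsubsection*{Remark}
In the language of convex analysis, optimality in \eqref{eq:local} means that $w\|\cdot\|_2$ at $\bm{\xi}$ and $\|\cdot\|_1$ at $\bm{\eta}$ share a subgradient. This is the dual vector of \cite{obozinski2011}, and \eqref{eq:dichotomy} compares two bounds on its length. Lemma~\ref{lem:slope} makes the comparison without any duality theorem.

\subsection{The Case of Blocked LOS Paths}

Suppose that some LOS paths are blocked, and let $\Theta_l$ contain only the AOAs that reach station $l$. The derivation of \eqref{eq:dichotomy} is unchanged. Hence, under A2) and A3), the last paragraph of the proof gives recovery whenever
\begin{equation}\label{eq:blocked}
|\mathcal{K}(\bm{\pi})|<w^2<|\mathcal{K}(\mathbf{p})|
\quad\text{for all }\bm{\pi}\in\mathcal{L}\setminus\{\mathbf{p}\}.
\end{equation}
If instead $w^2>|\mathcal{K}(\bm{\pi})|$ on the whole grid, then \eqref{eq:dichotomy} gives $\mathbf{X}=\mathbf{0}$. These are the two facts behind the rule in \cite[Sec.~IV-C]{garcia2017}, which starts from $w^2=L-1/2$ and lowers $w^2$ in unit steps until a location is output.

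\section{Conclusions}

We have reproved the recovery theorem of \cite{garcia2017} by comparing the slopes $w$ and $\sqrt{k}$ of its two penalties. The two ends of the interval \eqref{eq:interval} are the same threshold $w=\sqrt{k}$, taken at $k=L-1$ and at $k=L$. The argument holds for every $\epsilon$, every array response and all finite grids, and it covers blocked paths without further work. As in \cite{garcia2017}, recovery of the AOAs themselves is a hypothesis of the theorem.

\appendices
\section{Proof of Lemma~\ref{lem:slope}}

For a unit vector $\mathbf{d}$ and $t>0$, minimality gives
\begin{equation}
f(\mathbf{0})-f(t\mathbf{d})\leq g(t\mathbf{d})-g(\mathbf{0})\leq ct.
\end{equation}
Dividing by $t$ and letting $t\to0$ yields $-\nabla f(\mathbf{0})^{\mathrm{T}}\mathbf{d}\leq c$. Since $\mathbf{d}$ is arbitrary, $\|\nabla f(\mathbf{0})\|_2\leq c$. \qed

\end{document}
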